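\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{\Large\bf Conditions for Exact Output Synchronization of Heterogeneous\\
Multi-agent Systems from Noisy Data by Time-invariant Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when noisy offline data allow one linear time-invariant (LTI) protocol to synchronize an unknown heterogeneous multi-agent system (MAS) exactly. The leader has simple eigenvalues on the unit circle, online operation is noise-free, and each follower measures its state and output. The data are assumed to have full rank and to yield a gain that quadratically stabilizes each follower's model set. With such a gain, the polytopic design of Li et al.\ guarantees a bounded tracking error. We give a rank condition at the leader's eigenvalues that is necessary for zero error on the whole model set, whatever the order of the protocol. With equally many inputs and outputs, it only excludes invariant zeros at those eigenvalues. The condition is also sufficient, at the same noise level, for energy-bounded noise, and for centrally symmetric polytopic noise when the leader's eigenvalues are real. For symmetric polytopic noise and nonreal eigenvalues, it suffices that the condition and the stabilization hypothesis hold at $280$ times the process noise level, independently of all dimensions. Examples show an unbounded advantage over designs with a common Lyapunov function, and an unavoidable loss for followers with surplus inputs.
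\end{abstract}

\section{Introduction}

Output synchronization asks followers with different dynamics to reproduce the output of a leader using local communication. For known linear agents, it is solved by internal models and distributed observers \cite{Francis,Wieland,Su}. A design from data with measured process noise was given in \cite{Jiao}.

Unmeasured noise leaves a whole set of models for each follower. Li et al.\ \cite{Li} describe this set by a matrix polytope. Their main result, \cite[Theorem 2]{Li}, states that a gain stabilizing the polytope, combined with approximate solutions of the regulator equations, makes the tracking errors ultimately bounded. A continuous-time result of the same kind appears in \cite{Ren}.

Liu et al.\ \cite{Liu} later obtained zero error from data with energy-bounded noise. They append an internal model to a continuous-time plant and seek a common quadratic Lyapunov function for the augmented systems. The resulting linear matrix inequality (LMI) is a sufficient condition for regulation. More recent work treats input-output data corrupted by the exosignal \cite{Bisoffi26}, nonlinear plants through a contraction LMI \cite{Li26}, practical regulation by predictive control \cite{Liu26}, and cooperative regulation by adaptive dynamic programming \cite{Lin}. These works do not determine how much noise an LTI protocol can tolerate while keeping the error at zero.

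In robust control, regulation together with a stability margin is understood for complex or dynamic uncertainty \cite{Abedor,Cevik}. Real uncertainty admits a convex synthesis when it has rank one \cite{Rantzer}. Noisy data produce a real, constant, full block of uncertainty, which is of neither kind. Treating that block as complex or time-varying can lose an arbitrarily large factor in the noise level.

This paper works with the real block itself. We keep the stabilizing gain of \cite{Li} and add a stable filter to its protocol. The design reduces to joining two subspaces by a path at each eigenvalue of the leader, and the main work is to show that this path exists. The subspace view of regulation is due to \cite{Cevik}. The filter combines the low-gain idea of \cite{Davison} with the freedom of boundary interpolation used in \cite{Khargonekar}. For energy-bounded noise, the key tool is the real stability radius formula of \cite{Qiu}.

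Under the standing assumptions below, which include full-rank data and a quadratically stabilizing gain, the contributions are as follows:
\begin{enumerate}[c1)]
\item We give a necessary and sufficient condition for exact synchronization by LTI protocols of any order. It covers energy-bounded noise with any oscillating leader, and symmetric polytopic noise with real leader eigenvalues;
\item For symmetric polytopic noise and any oscillating leader, we show that the condition remains necessary, and is sufficient when it and the stabilization hypothesis hold at $280$ times the process noise level; and,
\item We show that common Lyapunov functions can lose an unbounded factor in the noise level. We also show that, for real leader eigenvalues and a known output matrix, the absence of zeros can overstate the tolerable level by a factor of order $\sqrt{p-q}$ and no more, where $p-q\ge1$ is the number of surplus inputs.
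\end{enumerate}

\emph{Notation.} The imaginary unit is $\jj$. The symbols $(\cdot)^*$, $(\cdot)^\dagger$, $\ran$ and $\spec$ stand for conjugate transpose, pseudoinverse, range and spectrum. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_2$ for the second largest singular value. A general norm $\|\cdot\|$ on $\R^n$ has dual $\|\cdot\|_*$. Each is extended to $\Cx^n$ by the rule
\[
\|a\|=\max_\varphi\|\re(e^{\jj\varphi}a)\|
=\max\{|b^\top a|:b\in\R^n,\ \|b\|_*\le1\}.
\]
Matrices carry induced norms. The extension does not change the norm of a real matrix.

\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory}

The followers $1,\dots,N$ communicate over a digraph with adjacency matrix $\mathcal A=[a_{ik}]$, where $a_{ik}>0$ if $i$ receives from $k$ and $a_{ik}=0$ otherwise. Let $d_i=\sum_ka_{ik}$. The pinning gain $g_i$ is positive if $i$ receives from the leader, and zero otherwise.

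\subsection{Output Synchronization of Discrete-time MASs}

Follower $i$ and the leader obey
\begin{align}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t),& y_i(t)&=C_ix_i(t),\label{mas}\\
x_0(t+1)&=Sx_0(t),& y_0(t)&=Hx_0(t),\label{leader}
\end{align}
with $x_i\in\R^{n_i}$, $u_i\in\R^{p_i}$ and $y_i,y_0\in\R^q$. The follower matrices are unknown. The tracking error is $e_i=y_i-y_0$.

\begin{assumption}[Topology]\label{as:graph}
Every follower can be reached from the leader along a directed path.
\end{assumption}

\begin{assumption}[Oscillating leader]\label{as:leader}
The pair $(S,H)$ is known and observable, and the eigenvalues of $S$ are simple and have modulus one.
\end{assumption}

Each follower runs the observer used in \cite{Li}, with gain $S$:
\begin{equation}\label{observer}
\eta_i(t+1)=S\,\frac{\eta_i(t)+\sum_ka_{ik}\eta_k(t)+g_ix_0(t)}{1+d_i+g_i}.
\end{equation}
The errors $\eta_i-x_0$ evolve with the matrix $[\operatorname{diag}\{1+d_i+g_i\}^{-1}(I+\mathcal A)]\otimes S$. Its first factor is substochastic, and by Assumption~\ref{as:graph} every row leads to a row with sum below one. The error dynamics are therefore Schur stable.

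We use the control law
\begin{equation}\label{controller}
\begin{split}
u_i&=K_i(x_i-\Pi_i\eta_i)+\Gamma_i\eta_i+Q_i(z)\varpi_i,\\
\varpi_i&=\col(u_i-\Gamma_i\eta_i,\ x_i-\Pi_i\eta_i,\ y_i-H\eta_i),
\end{split}
\end{equation}
where $Q_i$ is a strictly proper real filter with a Schur stable realization. Setting $Q_i=0$ gives the protocol of \cite{Li}. The matrices $\Pi_i$ and $\Gamma_i$ are arbitrary in what follows.

\subsection{Pre-collecting Noisy Data}

An offline experiment of length $\rho$ gives matrices $X_i,X_{i+},U_i,Y_i$ of states, successor states, inputs and outputs. With $Z_i=[B_i\ A_i]$ and $\Phi_i=\col(U_i,X_i)$, they satisfy
\[
X_{i+}=Z_i\Phi_i+W_i,\qquad Y_i=C_iX_i+V_i
\]
for unknown noise matrices $W_i$ and $V_i$.

\begin{assumption}[Data and noise]\label{as:data}
For each $i$, the matrix $\Phi_i$ has full row rank, and one of the following holds.
\begin{itemize}
\item[(P)] The columns of $W_i$ lie in $w_i^c+r_i\mathcal W_i$, where $r_i>0$ and $\mathcal W_i=-\mathcal W_i$ is a polytope with nonempty interior.
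\item[(E)] $W_iW_i^\top\preceq\Theta_i$, and $\Theta_i^0:=\Theta_i-X_{i+}(I-\Phi_i^\dagger\Phi_i)X_{i+}^\top\succ0$. In this case we put $r_i=1$.
\end{itemize}
The output data confine $C_i$ to a compact convex set $\M_{C_i}$. This set either has nonempty interior or consists of one matrix of rank $q$.
\end{assumption}

For example, $\M_{C_i}$ may be the polytope of matrices $(Y_i-V_i)X_i^\dagger$ as in \cite{Li}, with the columns of $V_i$ ranging over a full-dimensional polytope. The single-matrix case arises when $V_i=0$.

\subsection{Problem Statement}

Let $\M_i=\M_{Z_i}\times\M_{C_i}$, where $\M_{Z_i}$ is the set constructed in Section~\ref{sec:rep}. An \emph{LTI protocol} is any finite-dimensional causal LTI system that produces the inputs from $x_0$ and the followers' states and outputs. It may be centralized.

\begin{problem}[Exact data-driven output synchronization]\label{prob}
Find an LTI protocol with the following properties for every choice of models in $\M_1,\dots,\M_N$. The closed loop is Schur stable when $x_0=0$, and $e_i(t)\to0$ for all $i$ and all initial states.
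\end{problem}

\section{Distributed Exact Output Synchronization by Time-invariant Protocols}

We drop the index $i$ when only one follower is involved.

\subsection{Data-based Norm-ball Representation of MASs}\label{sec:rep}

In case (P), let $\M_Z$ consist of the matrices $(X_+-W)\Phi^\dagger$ for which every column of $W$ lies in $w^c+r\mathcal W$. This is the representation of \cite[Lemma 2]{Li}, with one correction: the vertex list given there has one nonzero column per vertex, and its hull need not contain the true noise matrix. The set $\M_Z$ contains all models consistent with the data, and no others if $\Phi$ is square. In case (E), let $\M_Z$ be exactly the set of consistent models. Its form below is known \cite{Bisoffi22}.

\begin{lemma}[Norm-ball representation]\label{lem:rep}
Under Assumption~\ref{as:data}, there are norms on $\R^m$ and $\R^n$, a matrix $Z_0$, and an injective $\Psi\in\R^{m\times(p+n)}$ such that $\M_Z$ equals
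\begin{equation}\label{ball}
\M_Z(r):=\{Z_0+W\Psi:\ W\in\R^{n\times m},\ \|W\|\le r\}.
\end{equation}
In case (E), $\Psi$ is square and, after a change of state coordinates, both norms are Euclidean.
\end{lemma}

\begin{proof}
In case (P), take $\Psi=\Phi^\dagger$ and $Z_0=(X_+-w^c\mathbf 1^\top)\Phi^\dagger$. Use the $\ell_1$ norm on $\R^\rho$ and the norm with unit ball $\mathcal W$ on $\R^n$. In case (E), take $Z_0=X_+\Phi^\dagger$. Consistency then reads $(Z-Z_0)\Phi\Phi^\top(Z-Z_0)^\top\preceq\Theta^0$. Choose state coordinates in which $\Theta^0=I$, and take $\Psi=(\Phi\Phi^\top)^{-1/2}$.
\end{proof}

A property holds \emph{at level} $r'$ if it holds with $\M_Z(r')$ in place of $\M_Z$, while $\M_C$ is unchanged. If no level is named, the level is $r$.

\begin{assumption}[Stabilizing gain]\label{as:K}
For each follower there are $K$ and $P\succ0$ with $(A+BK)^\top P(A+BK)\prec P$ for all $[B\ A]\in\M_Z$.
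\end{assumption}

This is the property of the gain on which the proof of \cite[Theorem 2]{Li} rests. It involves neither the leader nor an internal model.

\subsection{A Rank Condition at the Leader's Eigenvalues}

For $\theta=(A,B,C)\in\M$ and $\lambda\in\spec S$, let
\[
R_\lambda(\theta)=\begin{bmatrix}-B&\lambda I-A\\0&C\end{bmatrix}.
\]
The follower is \emph{nonresonant} if all these matrices have full row rank. Whenever $\lambda$ is real, the matrices and subspaces attached to $\lambda$ below are required to be real.

\begin{definition}[Completion condition]
A follower satisfies the completion condition if $p\ge q$ and, for each $\lambda\in\spec S$, there is one $T_\lambda\in\Cx^{(p-q)\times(p+n)}$ such that $\col(R_\lambda(\theta),T_\lambda)$ is nonsingular for all $\theta\in\M$.
\end{definition}

Equivalently, for each $\lambda$, all $R_\lambda(\theta)$ are injective on one subspace of dimension $n+q$, namely $\ker T_\lambda$. For $p=q$ this is nonresonance. The next lemma adapts the necessity part of the internal model principle \cite{Francis}.

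\begin{lemma}[Necessity]\label{lem:nec}
Let Assumptions~\ref{as:leader} and \ref{as:data} hold. If Problem~\ref{prob} is solvable, every follower satisfies the completion condition.
\end{lemma}

\begin{proof}
Fix the models of the other followers and absorb them into the protocol. What remains is an LTI controller with state $\chi$, inputs $(x,y,x_0)$ and output $u$. Let $(A_c,B_c,C_c,D_c)$ be its matrices for $x_0=0$. Fix $\lambda\in\spec S$, and let $\mathcal S$ be the space of vectors $(\chi,u,x,y)$ with
\[
\lambda\chi=A_c\chi+B_c\col(x,y),\quad u=C_c\chi+D_c\col(x,y).
\]
Counting equations gives $\dim\mathcal S\ge n+q$. Define on $\mathcal S$ the map
\[
\Upsilon_\theta(\chi,u,x,y)=(\lambda x-Ax-Bu,\ y-Cx).
\]
A nonzero vector in its kernel would make $\lambda$ a closed-loop eigenvalue. Hence $\dim\mathcal S=n+q$, and $\Upsilon_\theta$ is bijective for every $\theta\in\M$.

Let $Ss=\lambda s$ with $s\ne0$, so that $Hs\ne0$. The steady-state response to $x_0=s\lambda^t$ has an amplitude $(\chi,u,x,y)$ that is smooth in $\theta$. It has $y=Hs$ throughout $\M$, so $x\ne0$. Differentiate this amplitude at a relative interior point of $\M$, in a direction $(\Delta_Z,\Delta_C)$ along $\M$. The derivative lies in $\mathcal S$, its $y$-component is zero, and $\Upsilon_\theta$ maps it to $(\Delta_Z\col(u,x),\Delta_Cx)$. Since $\Psi$ is injective, $\Delta_Z$ is an arbitrary real matrix.

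If $\M_C$ has nonempty interior, these images span $\Cx^{n+q}$. The derivatives then span $\mathcal S$, so $y=0$ on $\mathcal S$. By bijectivity of $\Upsilon_\theta$, the projection of $\mathcal S$ onto the $(u,x)$-components has dimension $n+q$, and every $R_\lambda(\theta)$ is injective on it.

If $\M_C=\{C\}$, the derivatives span the $n$-dimensional space $\mathcal S\cap\{y=Cx\}$. Its projection $L_0$ onto the $(u,x)$-components has dimension $n$ and lies in $\{Cx=0\}$, and every $[-B\ \ \lambda I-A]$ is injective on $L_0$. Add to $L_0$ a $q$-dimensional subspace on which $[0\ C]$ is injective. Every $R_\lambda(\theta)$ is injective on the sum.
\end{proof}

\subsection{Paths of Admissible Planes}

Fix $\lambda\in\spec S$. An $n$-dimensional subspace $L\subset\Cx^{p+n}$ is an \emph{admissible plane} if $[-B\ \ \lambda I-A]$ is injective on $L$ for all $[B\ A]\in\M_Z$. Put $M_\lambda=[0\ \ \lambda I]-Z_0$. By \eqref{ball}, the admissible planes are the spaces $\ran J$ with
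\begin{equation}\label{adm}
M_\lambda J=I,\qquad\det(I-W\Psi J)\ne0\ \text{ for }\|W\|\le r.
\end{equation}
Here and below $W$ is real. One admissible plane is $L_K=\{\col(Kx,x)\}$, and we write $J_K$ for its matrix in \eqref{adm}.

We use three published results.
\begin{itemize}
\item[(F1)] \emph{Real stability radius} \cite{Qiu}. For $G\in\Cx^{m\times n}$, let
\[
P_\gamma(G)=\begin{bmatrix}\re G&-\gamma\im G\\ \gamma^{-1}\im G&\re G\end{bmatrix}.
\]
Then $\det(I-WG)\ne0$ for all real $W$ with $\|W\|_2\le1$ if and only if $\sigma_2(P_\gamma(G))<1$ for some $\gamma\in(0,1]$.
\item[(F2)] \emph{John's theorem} \cite{TJ}. A real normed space of dimension $k$ has an inner-product norm $|\cdot|_0$ with $|y|_0\le\|y\|\le\sqrt k\,|y|_0$.
\item[(F3)] \emph{Kadets--Snobar theorem} \cite{TJ}. Every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$.
\end{itemize}

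We first bound the gain of $L_K$. In case (E), the bound is the known small-gain consequence of quadratic stability \cite{KPZ}.

\begin{lemma}[Gain of the stabilizing plane]\label{lem:gain}
Let Assumptions~\ref{as:leader}--\ref{as:K} hold, let $f\ne0$, and put $g=\Psi J_Kf$. There is $\zeta\ne0$ such that
\begin{equation}\label{sep}
\re\zeta^*f>r\|\zeta\|_*\|g\|,\qquad \re\zeta^*f>\re\zeta^*Wg
\end{equation}
for all $\|W\|\le r$. Moreover $r\|\Psi J_K\|<2$, and in case (E), $r\|\Psi J_K\|_2<1$.
\end{lemma}

\begin{proof}
Let $A_K=Z_0\col(K,I)$ and $\Psi_K=\Psi\col(K,I)$. By compactness, the matrices $A_K+W\Psi_K$ have norm at most some $\alpha<1$ in the metric $P$. Maximizing over $W$ gives, for real $a$ and $b$,
\[
a^\top PA_Kb+r\|Pa\|_*\|\Psi_Kb\|\le\tfrac\alpha2(a^\top Pa+b^\top Pb).
\]
Write $J_Kf=\col(Kx,x)$, so that $f=(\lambda I-A_K)x$, and set $\zeta=\lambda Px$. Apply the inequality to the real parts and to the imaginary parts of $e^{\jj\varphi}(\lambda x,x)$, and add. For every $\varphi$ this yields
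\begin{equation}\label{phase}
\begin{split}
\re\zeta^*f>{}&r\|\re e^{\jj\varphi}\zeta\|_*\|\re e^{\jj\varphi}g\|\\
&+r\|\im e^{\jj\varphi}\zeta\|_*\|\im e^{\jj\varphi}g\|.
\end{split}
\end{equation}
The choice $\varphi=0$ gives the second inequality in \eqref{sep}.

Next take real $a,b$ with $\|a\|=\|b\|_*=1$, $a^\top\zeta=\|\zeta\|_*e^{\jj\varphi_1}$ and $b^\top g=\|g\|e^{\jj\varphi_2}$. For $\varphi=-(\varphi_1+\varphi_2)/2$, the right side of \eqref{phase} is at least $r\|\zeta\|_*\|g\|(\cos^2\vartheta+\sin^2\vartheta)$, where $\vartheta=(\varphi_1-\varphi_2)/2$. This proves the first inequality. Since $\re\zeta^*f\le2\|\zeta\|_*\|f\|$, we get $r\|g\|<2\|f\|$.

In case (E), the function
\[
\varphi\mapsto|\re e^{\jj\varphi}\zeta|^2/|\zeta|^2-|\re e^{\jj\varphi}g|^2/|g|^2
\]
is negated by a shift of $\pi/2$, so it has a zero. There the right side of \eqref{phase} equals $r|\zeta||g|$. Hence $r|g|<|f|$.
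\end{proof}

\begin{lemma}[Real eigenvalues]\label{lem:real}
Under Assumptions~\ref{as:leader}--\ref{as:K}, if $\lambda$ is real, every admissible plane is joined to $L_K$ by a path of admissible planes.
\end{lemma}

\begin{proof}
For real $f$ and $g$, some $W$ with $\|W\|\le r$ satisfies $Wg=f$ if and only if $\|f\|\le r\|g\|$. Indeed, a rank-one $W$ built from a norming functional of $g$ suffices. Thus \eqref{adm} is equivalent to $M_\lambda J=I$ and $r\|\Psi J\|<1$, which defines a convex set of matrices $J$.
\end{proof}

For nonreal $\lambda$, an admissible plane can have arbitrarily large gain $\|\Psi J\|$, and this argument fails. The next two proofs use the fact that the large gain is confined to one complex direction.

\begin{lemma}[Energy-bounded noise]\label{lem:ell}
Under Assumptions~\ref{as:leader}--\ref{as:K}, in case (E) and for nonreal $\lambda$, every admissible plane is joined to $L_K$ by a path of admissible planes.
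\end{lemma}

\begin{proof}
Here $r=1$. Use the real invertible matrix $\Psi$ as a change of coordinates, and put $M=M_\lambda\Psi^{-1}$. A plane $L\subset\Cx^m$ is then admissible if and only if $M-W$ is injective on it for all $\|W\|_2\le1$. For $\gamma\in(0,1]$, define the real quadratic forms
\[
|a|_\gamma^2=|\re a|^2+\gamma^{-2}|\im a|^2,\quad
F_\gamma(g)=|Mg|_\gamma^2-|g|_\gamma^2.
\]
Note that $P_\gamma(G)$ is the matrix of $G$ in the coordinates $(\re a,\gamma^{-1}\im a)$.

\emph{Step 1: $L$ is admissible if and only if some $F_\gamma$ is positive definite on a real hyperplane of $L$.}
Let $L=\ran G$ be admissible, with $MG=I$. By (F1), for some $\gamma$ the form $F_\gamma(Gf)=|f|_\gamma^2-|Gf|_\gamma^2$ is positive definite on a real subspace of dimension $2n-1$. Conversely, suppose $Mg=Wg$ for some nonzero $g\in L$. After multiplying $g$ by a unit complex number, we may assume that it lies in the hyperplane. But $|Wg|_\gamma\le|g|_\gamma$ because $W$ is real, so $F_\gamma(g)\le0$, a contradiction.

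Now fix an admissible $L$, with $\gamma_0$ and a hyperplane $\mathcal H$ as in Step 1. The complex subspace $L'=\mathcal H\cap\jj\mathcal H$ has complex dimension $n-1$. We keep $L'$ fixed and raise $\gamma$ from $\gamma_0$ to $1$.

\emph{Step 2: $F_\gamma$ is positive definite on $L'$ for $\gamma\in[\gamma_0,1]$.}
With $F_0(g)=|\re Mg|^2-|\re g|^2$, we have $F_\gamma(g)=F_0(g)+\gamma^{-2}F_0(\jj g)$. Since $\gamma_0^2\le\gamma^{-2}\le\gamma_0^{-2}$, this is a nontrivial nonnegative combination of $F_{\gamma_0}(g)$ and $F_{\gamma_0}(\jj g)$. Both are positive for nonzero $g\in L'$.

\emph{Step 3: $F_\gamma$ has at least $2n-1$ positive eigenvalues on $\Cx^m$ for $\gamma\in[\gamma_0,1]$.}
Their number is the number of singular values of $P_\gamma(M)$ above one. Let $D_\gamma=\operatorname{diag}(I,\gamma I)$, of the size required. Since $P_\gamma(M)=D_\gamma^{-1}P_1(M)D_\gamma$, this is also the number of positive eigenvalues of the $2n\times2n$ matrix
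\[
\Omega_\gamma=P_1(M)D_\gamma^2P_1(M)^\top-D_\gamma^2 .
\]
Thus $\Omega_{\gamma_0}$ is positive definite on a subspace of dimension $2n-1$. By Lemma~\ref{lem:gain}, $M$ has the right inverse $\Psi J_K$ of spectral norm below one, so $\Omega_1\succ0$. As $\Omega_\gamma$ is affine in $\gamma^2$, it is positive definite on that same subspace for all $\gamma\in[\gamma_0,1]$.

\emph{Step 4: the path.}
Let $\mathcal O$ be the set of pairs $(\gamma,\ell)$, where $\gamma\in[\gamma_0,1]$ and $\ell$ is a real line in $\Cx^m/L'$, such that $F_\gamma$ is positive definite on $L'+\ell$. This set is open in the product of $[\gamma_0,1]$ and a real projective space.

By Step 2, the fiber of $\mathcal O$ over $\gamma$ consists of the lines on which the Schur complement of $F_\gamma$ with respect to $L'$ is positive. By Step 3, this complement has a positive eigenvalue, so the fiber is nonempty. The fiber is also connected, because shrinking the component in the nonpositive eigenspaces deforms it onto the projective space of the sum of the positive eigenspaces. An open set with nonempty connected fibers over an interval is connected. Hence $\mathcal O$ is connected and, being open, path-connected.

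Take a path in $\mathcal O$ from $(\gamma_0,\mathcal H/L')$ to a point with $\gamma=1$. By Step 1, the planes $L'+\Cx\ell$ along it are admissible. Since $F_1(e^{\jj\varphi}g)=F_1(g)$, the form $F_1$ is positive definite on the whole final plane. That plane is therefore $\ran G$ with $MG=I$ and $\|G\|_2<1$. Such matrices $G$ give admissible planes and form a convex set that contains $\Psi J_K$.
\end{proof}

\begin{lemma}[Polytopic noise]\label{lem:poly}
Let Assumptions~\ref{as:leader} and \ref{as:data} hold, let Assumption~\ref{as:K} hold at level $280r$, and let $\lambda$ be nonreal. Every plane admissible at level $280r$ is joined to $L_K$ by a path of planes admissible at level $r$.
\end{lemma}

\begin{proof}
Rescale a norm so that $r=1$. Let the plane be $\ran J$ as in \eqref{adm}. Put $G=\Psi J$, which is injective, and $\delta=3/280$.

\emph{Step 1: every two-dimensional subspace of $\Cx^n$ contains $f\ne0$ with $\|Gf\|\le\delta\|f\|$.}
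The real and imaginary parts of the vectors in its image under $G$ span a real space of dimension at most four. Give this space the inner product from (F2). A complex quadratic form in two variables has a nontrivial zero. Applied to the bilinear extension of the inner product, this gives $g=Gf$ with $\re g$ and $\im g$ orthonormal. Then $1\le\|\re e^{\jj\varphi}g\|\le2$ for all $\varphi$.

The real linear map with $\re g\mapsto\re f$ and $\im g\mapsto\im f$ thus has norm at most $\|f\|$. By (F3), it extends to a real $W$ with $Wg=f$ and $\|W\|\le\sqrt2\|f\|$. Admissibility forces $\sqrt2\|f\|>280$. Hence $\|g\|\le2<\delta\|f\|$.

\emph{Step 2: removing one direction.}
Choose $f_0$ with $\|f_0\|=1$ and $\|Gf_0\|=\|G\|$. Choose a complex linear functional $\omega$ of norm one with $\omega Gf_0=\|G\|$. Then $\nu=\omega G/\|G\|$ satisfies $\|\nu\|=\nu f_0=1$. We claim that
\begin{equation}\label{small}
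\|Gf'\|\le3\delta\|f'\|\quad\text{for }f'\in\ker\nu .
\end{equation}
We may assume $\|G\|>3\delta$ and $f'\ne0$. Take $f=c_0f_0+c_1f'$ from Step 1. Then $|c_0|\|G\|=|\omega Gf|\le\delta\|f\|$. This gives $\|c_1f'\|\ge\frac23\|f\|$ and $\|c_1Gf'\|\le2\delta\|f\|$, which proves \eqref{small}.

Define the right inverses $J(s)=J+(s-1)(J-J_K)f_0\nu$ of $M_\lambda$, for $s\in\Cx$. Then $J(1)=J$. By \eqref{small} and Lemma~\ref{lem:gain} at level $280$, the matrix
\[
G_0:=\Psi J(0)=G(I-f_0\nu)+\Psi J_Kf_0\nu
\]
has $\|G_0\|\le6\delta+2/280=1/14$. So the segment from $J(0)$ to $J_K$ satisfies \eqref{adm}, and it remains to join $J(1)$ to $J(0)$.

If $J(1)\ne J(0)$, write $\Psi(J-J_K)f_0=\kappa h$ with $\kappa>0$ and $\|h\|=1$. For $\|W\|\le2$,
\begin{gather*}
\det(I-W\Psi J(s))=\det(I-WG_0)\,(1-s\kappa\psi(W)),\\
\psi(W):=\nu(I-WG_0)^{-1}Wh .
\end{gather*}
Admissibility of $J(1)$ gives $\psi(W)\ne1/\kappa$ for $\|W\|\le2$. It suffices to find a ray from $1/\kappa$ to infinity that misses $\{\psi(W):\|W\|\le1\}$. Such a ray avoids $\psi(0)=0$. Letting $1/(s\kappa)$ run along it moves $s$ from $1$ to $0$ while \eqref{adm} holds.

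\emph{Step 3: the ray.}
One of $\re f_0$ and $\im f_0$, call it $a$, has $\|a\|\le1$ and $|\nu a|\ge\frac12$. Take a real $b$ with $\|b\|_*\le1$ and $|b^\top h|=1$. Put $W_0=ab^\top$ and $\tilde\psi=c(\psi-1/\kappa)$, where $|c|=1$ and $c\nu W_0h=|\nu a|$. The derivative of $\tilde\psi$ in the direction $W_0$ is
\[
c\,[\nu(I-WG_0)^{-1}a]\,[b^\top(I-G_0W)^{-1}h].
\]
For $\|W\|\le2$, both inverses are within $1/6$ of the identity. The real part of the derivative is therefore at least $\frac56|\nu a|-\frac16-\frac1{36}\ge\frac29$. Also, $|\psi(W)-\nu Wh|\le\frac1{13}$ for $\|W\|\le1$.

Suppose that $\tilde\psi(W_1)$ lies on the positive imaginary axis and $\tilde\psi(W_2)$ on the negative one, with $\|W_1\|,\|W_2\|\le1$. On the segment $W_\tau$ between them, $\re\tilde\psi$ is within $\frac1{13}$ of an affine function, and it vanishes at both ends. Hence $|\re\tilde\psi(W_\tau)|\le\frac2{13}<\frac29$.

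So there is a unique $t(\tau)\in(-1,1)$ with $\re\tilde\psi(W_\tau+t(\tau)W_0)=0$. It is continuous in $\tau$ and zero at both ends. Along this curve $\im\tilde\psi$ changes sign, so $\tilde\psi$ vanishes at some $W$ with $\|W\|\le2$. This is a contradiction. Thus $\tilde\psi$ omits one closed imaginary half-axis on the unit ball, which gives the ray.
\end{proof}

\subsection{Controller Design and Output Synchronization Analysis}

Fix $C_0\in\M_C$. Under the completion condition,
\[
L_\lambda:=\ker\col([0\ \ C_0],\,T_\lambda)
\]
is an admissible plane. The next theorem turns paths from $L_K$ to $L_\lambda$ into a filter. It does not use the structure \eqref{ball}.

\begin{thm}\label{thm:design}
Let Assumptions~\ref{as:graph} and \ref{as:leader} hold. For each follower, let $\M_Z$ be compact, let $\M_C$ be compact and convex, let $A+BK$ be Schur stable on $\M_Z$, and let the completion condition hold. Suppose that, for each $\lambda\in\spec S$ with $\im\lambda\ge0$, a path of admissible planes joins $L_K$ to $L_\lambda$. Then there are filters $Q_i$ for which \eqref{observer}--\eqref{controller} solves Problem~\ref{prob}.
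\end{thm}

\begin{proof}
Put $E^0=[I\ \ {-K}\ \ 0]$ and
\[
\Lambda_\theta(z)=\col(I,0,0)+\col(K,I,C)(zI-A-BK)^{-1}B .
\]
This is the stable transfer matrix from $u-Kx$ to $\col(u,x,y)$, and $E^0\Lambda_\theta=I$. The columns of $\Lambda_\theta(\lambda)$ form a basis of the solutions of $\lambda x=Ax+Bu$, $y=Cx$.

\emph{Step 1: matrix paths.}
Write the given planes as kernels of a continuous path of $p\times(p+n)$ matrices that starts at $[I\ \ {-K}]$. The path ends at $\Xi\col([0\ C_0],T_\lambda)$ for some invertible $\Xi$. Append $q$ zero columns, and continue the path with
\[
\Xi\begin{bmatrix}[\,0\ \ (1-s)C_0\,]&sI\\T_\lambda&0\end{bmatrix},\quad s\in[0,1].
\]
Call the combined path $E_\lambda(s)$, $s\in[0,1]$. Every $E_\lambda(s)\Lambda_\theta(\lambda)$ is nonsingular. On the first part this is admissibility. On the second part it is the completion condition for $(A,B,(1-s)C_0+sC)\in\M$.

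Replace $E_\lambda$ by a close Bernstein polynomial approximation, which has the same endpoints and is real when $\lambda$ is real. For $\bar\lambda$, use the conjugate coefficients. By compactness, there is $\mu>0$ such that
\begin{equation}\label{margin}
\sigma_{\min}(E_\lambda(s)\Lambda_\theta(\lambda))\ge\mu
\end{equation}
for all $\theta\in\M$, all $\lambda$, and all complex $s$ within distance $\mu$ of $[0,1]$.

\emph{Step 2: a scalar filter with thin range.}
Fix an integer $k_0>2/\mu$. For $0<\epsilon\le\frac14$, let
\[
\phi_\lambda(z)=\frac1{k_0}\sum_{k=1}^{k_0}\frac{\epsilon^k}{\bar\lambda z-1+\epsilon^k}.
\]
This function is stable, with $\phi_\lambda(\lambda)=1$ and $\phi_\lambda(\infty)=0$. For $|z|\ge1$, the $k$th fraction has modulus at most one. It is within $\sqrt\epsilon$ of $1$ if $|z-\lambda|\le\epsilon^{k+1/2}$, and within $2\sqrt\epsilon$ of $0$ if $|z-\lambda|\ge\epsilon^{k-1/2}$. For each $z$, at most one $k$ falls under neither case.

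Consequently $\phi_\lambda(z)$ is within $1/k_0+2\sqrt\epsilon$ of $[0,1]$, and this distance is below $\mu$ for small $\epsilon$. Moreover, $|\phi_\lambda(z)|\le2\sqrt\epsilon$ when $|z-\lambda|\ge\sqrt\epsilon$.

\emph{Step 3: stability.}
Let $l_\lambda(z)$ be the Lagrange polynomial in $z^{-1}$ that equals one at $\lambda$ and zero at the other eigenvalues of $S$. Define
\begin{equation}\label{filter}
Q(z)=\sum_{\lambda\in\spec S}l_\lambda(z)\big[E^0-E_\lambda(\phi_\lambda(z))\big]
\end{equation}
and $E=E^0-Q$. The filter $Q$ is real, rational, stable and strictly proper, and $E(\lambda)=E_\lambda(1)$.

As $\epsilon\to0$, the following estimates hold uniformly in $\theta\in\M$ and $|z|\ge1$. If $|z-\lambda|<\sqrt\epsilon$ for some $\lambda$, then
\[
E(z)\Lambda_\theta(z)=E_\lambda(\phi_\lambda(z))\Lambda_\theta(\lambda)+o(1).
\]
Otherwise $E(z)\Lambda_\theta(z)=I+o(1)$. By \eqref{margin}, we can fix $\epsilon$ so that $I-Q\Lambda_\theta=E\Lambda_\theta$ is nonsingular on $|z|\ge1$ for every $\theta$. For $\eta=0$, the local closed loop is the feedback connection of the Schur stable systems $Q$ and $\Lambda_\theta$. It is therefore Schur stable. The full system is a cascade of the observer and the local loops, so it is Schur stable too.

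\emph{Step 4: synchronization.}
Since $\eta-x_0\to0$, the signal $\varpi$ in \eqref{controller} converges exponentially to a steady state $\sum_\lambda\varpi_\lambda\lambda^t$. Equation \eqref{controller} reads $E(z)\varpi=0$, so $E_\lambda(1)\varpi_\lambda=0$. The first $q$ rows of $\Xi^{-1}E_\lambda(1)$ are $[0\ 0\ I]$. Hence $y-H\eta\to0$, and so $e\to0$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the MAS \eqref{mas}--\eqref{leader} under Assumptions~\ref{as:graph}--\ref{as:K}. If some LTI protocol solves Problem~\ref{prob}, then every follower satisfies the completion condition. Conversely, suppose that every follower $i$ satisfies the completion condition and at least one of the following:
\begin{enumerate}[1)]
\item its noise is energy-bounded, as in (E);
\item its noise is polytopic, as in (P), and $\spec S\subseteq\{1,-1\}$;
\item its noise is polytopic, and Assumption~\ref{as:K} and the completion condition hold at level $280r_i$.
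\end{enumerate}
Then the distributed protocol \eqref{observer}--\eqref{controller}, with filters of the form \eqref{filter}, solves Problem~\ref{prob}, and the errors $e_i$ decay exponentially.
\end{thm}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, each $L_\lambda$ is admissible at level $r_i$. In case 3), choose $K$ and $T_\lambda$ for level $280r_i$, so that $L_\lambda$ is admissible at that level. A path from $L_K$ to $L_\lambda$ is given by Lemma~\ref{lem:real} for real $\lambda$, and by Lemma~\ref{lem:ell} or \ref{lem:poly} otherwise. Apply Theorem~\ref{thm:design}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:graph}--\ref{as:K} hold.
\begin{enumerate}[a)]
\item Suppose that every follower has $p_i=q$ and falls under 1) or 2). Then Problem~\ref{prob} is solvable if and only if every follower is nonresonant.
\item Suppose that $\spec S\subseteq\{1,-1\}$ and that each follower has $p_i\ge q$ and a known output matrix. Then Problem~\ref{prob} is solvable if every follower is nonresonant at level $(1+\sqrt{p_i-q})\,r_i$.
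\end{enumerate}
\end{corollary}

\begin{proof}
Part a) is immediate. For b), let $r'=(1+\sqrt{p-q})r$, and give $\mathcal Z=\ker[0\ C]$ the norm $\|\Psi\cdot\|$. Nonresonance says that $M_\lambda-W\Psi$ maps $\mathcal Z$ onto $\R^n$ whenever $\|W\|\le r'$.

For $\zeta\ne0$, the functional $\zeta^\top M_\lambda$ on $\mathcal Z$ must then have norm above $r'\|\zeta\|_*$. Otherwise, the Hahn--Banach theorem gives $b$ with $\|b\|_*\le r'\|\zeta\|_*$ and $b^\top\Psi=\zeta^\top M_\lambda$ on $\mathcal Z$. Taking $a$ with $\zeta^\top a=1$ and $\|a\|=1/\|\zeta\|_*$, the matrix $W=ab^\top$ would destroy surjectivity. By duality, each $f\ne0$ has a preimage $\xi\in\mathcal Z$ under $M_\lambda$ with $r'\|\Psi\xi\|<\|f\|$.

The space $\mathcal Z\cap\ker M_\lambda$ has dimension $p-q$. Let $\mathcal P$ be a projection of $\mathcal Z$ onto it as in (F3). Then $Jf=(I-\mathcal P)\xi$ does not depend on the chosen preimage, is linear in $f$, and satisfies $r\|\Psi J\|<1$. So $\ran J\subseteq\mathcal Z$ is admissible. The last paragraph of the proof of Lemma~\ref{lem:nec} now gives the completion condition.
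\end{proof}

\begin{remark}[Solvability]
Let $\lambda$ be real and $C$ known, in case (P). By the proof of Lemma~\ref{lem:real}, the completion condition at $\lambda$ holds if and only if some $J$ satisfies
\[
M_\lambda J=I,\quad[0\ C]J=0,\quad r\|\Phi^\dagger J\hat w\|_1<1
\]
at every vertex $\hat w$ of $\mathcal W$. This is a linear program of size polynomial in the dimensions, $\rho$, and the number of vertices. We claim no efficient test in general, and no bound on the order of \eqref{filter}.
\end{remark}

\begin{remark}[A test at the original noise level]
In case (P) with nonreal $\lambda$, the margin in 3) can be replaced by the condition $2r\|\Psi J\|<1$, where $L_\lambda=\ran J$ as in \eqref{adm}. Indeed, the segment from $J_K$ to $J$ is then admissible. To see this, suppose $f=W((1-t)g+tg')$ with $f\ne0$, $0<t\le1$, $g=\Psi J_Kf$ and $g'=\Psi Jf$. By \eqref{sep},
\[
r\|\zeta\|_*\|g\|<\re\zeta^*f\le\re\zeta^*Wg'\le2r\|\zeta\|_*\|g'\|.
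\]
Thus $\|f\|\le2r\|g'\|<\|f\|$, a contradiction.
\end{remark}

\begin{remark}[Comparison]
Relative to \cite[Theorem 2]{Li}, the ultimate bound becomes zero, at the price of a dynamic controller and the conditions of Theorem~\ref{thm:main}. The law \eqref{controller} also reads $y_i$ online, as error feedback does in \cite{Liu}. If $C_i$ is known, $x_i$ and $\eta_i$ suffice. Relative to \cite{Liu}, no Lyapunov function is required for the plant with its internal model. In cases 1) and 2), and as long as Assumption~\ref{as:K} holds, no LTI protocol tolerates more noise on these model sets.
\end{remark}

\section{Analytical Examples}

Both examples have one follower and a known output matrix. The noise in the experiment happens to be zero, which the designer does not know. The matrix $\Phi$ is square, so $\M_Z$ is exactly the set of consistent models.

\subsubsection{Comparison with common Lyapunov designs}
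Take the leader used in \cite{Li}, whose eigenvalues are $\pm\jj$, and the true follower
\[
A_0=\begin{bmatrix}0&0\\1/2&0\end{bmatrix},\quad
B_0=\begin{bmatrix}1\\\beta\end{bmatrix},\quad C=[1\ \ 0],
\]
with $\beta>4$. Start from $x(0)=\col(8,0)$, apply the inputs $0,0,1$, and let the noise polytope be $[-r,r]^2$ with $r<1$. The consistent models are
\[
A=A_0+[w_0/8\ \ w_1/4],\quad B=B_0+w_2,\quad w_k\in[-r,r]^2 .
\]
They all have $\|A\|_2<0.9$, so Assumption~\ref{as:K} holds with $K=0$ and $P=I$. The transfer function at $\jj$ is
\[
\frac{b_1(\jj-a_{22})+a_{12}b_2}{\det A-1-\jj\operatorname{tr}A}.
\]
Its numerator has positive imaginary part and its denominator has negative real part. It therefore never equals $\jj t$ with $t\ge0$. So the follower is nonresonant, and the planes $\{(1-s)u+\jj sCx=0\}$, $s\in[0,1]$, are admissible. By Theorem~\ref{thm:design}, Problem~\ref{prob} is solvable for every $r<1$.

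Now let $r\ge4/\beta$, and take any LTI solution. The two models obtained from $(A_0,B_0)$ by setting $a_{12}=\pm1/\beta$ are consistent. Let $c(t)$ be the sequence $1,1,-1,-1,\dots$ of period four, and put
\[
x(t)=\col(0,c(t)),\qquad u(t)=c(t+1)/\beta .
\]
This is a trajectory of the plant that switches between the two models according to $a_{12}=-c(t+1)/(\beta c(t))$. It is a sinusoid with modes $\pm\jj$ and $Cx=0$. In the proof of Lemma~\ref{lem:nec}, $L_0=\{Cx=0\}$ by dimension. Hence the protocol also admits this trajectory when $x_0=0$.

The switched closed loop thus has a nonzero periodic solution, and no common Lyapunov function exists. Every LTI design that certifies one, including the discrete-time counterpart of \cite{Liu}, needs $r<4/\beta$. The lost factor $\beta/4$ is unbounded. The same conclusions hold under the energy bound $WW^\top\preceq r^2I$, whose model set is smaller and still contains the two models.

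\subsubsection{Followers with surplus inputs}
We show that the square root in Corollary~\ref{cor}b) has the right order. The construction borrows the use of Hadamard matrices to force projections of large norm \cite{Sobczyk}.

Let $n=q\ge4$ be a power of two, and let $p=2n$, $S=1$, $H\ne0$ and $C=I$. Let $\mathsf H$ be the symmetric Sylvester--Hadamard matrix of order $p$. Its entries are $\pm1$, and its eigenvalue $\sqrt p$ has multiplicity $n$. Let the rows of $B_0=[b_1\ \cdots\ b_p]$ be a basis of that eigenspace, and take $w^c=0$ and $\mathcal W=\operatorname{conv}\{\pm b_k\}$. Let $A_0$ be one half of the lower shift matrix, and write $\mathsf e_k$ for the coordinate vectors.

Start from $x(0)=\kappa\mathsf e_1$. Apply $n$ zero inputs, after which $x(n)=0$, and then the inputs $\mathsf e_1,\dots,\mathsf e_p$. Consistency means
\begin{align*}
\kappa2^{1-k}(A-A_0)\mathsf e_k&\in r\mathcal W,&&k\le n,\\
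(B-B_0)\mathsf e_k+(A-A_0)x(n+k-1)&\in r\mathcal W,&&k\le p .
\end{align*}
The states in the second line do not depend on $\kappa$.

Fix $\bar r<1$ and take $\kappa$ large. For $r\le\bar r$, all consistent models then have $\|A\|_2<1$, and the columns of $B-B_0$ lie in $r'\mathcal W$ for some $r'<1$. If $\zeta^\top B=0$, then $\max_k|\zeta^\top b_k|\le r'\max_k|\zeta^\top b_k|$, so $\zeta=0$. Thus Assumption~\ref{as:K} and nonresonance hold up to level $\bar r$.

Suppose that Problem~\ref{prob} is solvable at level $r$. The plane $L_0\subseteq\{x=0\}$ from Lemma~\ref{lem:nec} gives $J\in\R^{p\times n}$ with $BJ$ nonsingular for all consistent $B$. Normalize it so that $B_0J=I$. By convexity, $\det(BJ)>0$ for all these $B$. The models with $A=A_0$ and $B_k=B_0-rb_k\mathsf e_k^\top\mathsf H$ are consistent. Since $B_0\mathsf H=\sqrt p\,B_0$,
\begin{align*}
0<\sum_{k=1}^p\det(B_kJ)&=\sum_{k=1}^p(1-r\mathsf e_k^\top\mathsf HJb_k)\\
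&=p-r\operatorname{tr}(B_0\mathsf HJ)=p-rn\sqrt p .
\end{align*}
Hence $r<\sqrt{2/n}$. As $\bar r\to1$, the ratio of the nonresonant level $\bar r$ to this bound tends to $\sqrt{(p-q)/2}$. In particular, nonresonance cannot replace the completion condition in Theorem~\ref{thm:main}.

\section{Conclusions}

Given a quadratically stabilizing gain, a rank condition at the leader's eigenvalues decides whether an LTI protocol can synchronize all models exactly. This holds for energy-bounded noise, and for symmetric polytopic noise with real leader eigenvalues. For symmetric polytopic noise with nonreal eigenvalues, the result falls short of an exact characterization: the condition is necessary, but our general sufficiency proof needs a factor of $280$ in the noise level. We have not optimized this factor and do not know whether it can be reduced to one. Asymmetric polytopes and bounds on the filter order also remain open.

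\begin{thebibliography}{99}
\bibitem{Francis} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{Wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{Su} Y. Su and J. Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Jiao} J. Jiao, H. J. van Waarde, H. L. Trentelman, M. K. Camlibel, and S. Hirche, ``Data-driven output synchronization of heterogeneous leader-follower multi-agent systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2021.
\bibitem{Li} Y. Li, W. Liu, J. Sun, G. Wang, L. Xie, and J. Chen, ``Data-driven polytopic output synchronization of heterogeneous multi-agent systems from noisy data,'' arXiv:2307.07128, 2023.
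\bibitem{Ren} P. Ren, Y. Hao, Z. Sun, Q. Wang, and G. Chen, ``Data-driven cooperative output regulation of continuous-time multi-agent systems with unknown network topology,'' arXiv:2409.12824, 2024.
\bibitem{Liu} W. Liu, Y. Li, J. Sun, G. Wang, K. You, L. Xie, and J. Chen, ``Data-driven internal model control for output regulation,'' arXiv:2505.09255, 2025.
\bibitem{Bisoffi26} A. Bisoffi, W. Liu, Z. Hu, and C. De Persis, ``Output regulation via input-output data,'' arXiv:2605.22562, 2026.
\bibitem{Li26} Y. Li, W. Liu, G. Wang, and L. Xie, ``Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals,'' arXiv:2606.12955, 2026.
\bibitem{Liu26} W. Liu, G. Wang, and L. Xie, ``Data-driven output regulation via predictive control,'' arXiv:2611.18020, 2026.
\bibitem{Lin} H. Lin and J. Huang, ``Data-driven output-based cooperative output regulation for unknown linear systems,'' arXiv:2612.09202, 2026.
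\bibitem{Abedor} J. Abedor, K. Nagpal, P. P. Khargonekar, and K. Poolla, ``Robust regulation in the presence of norm-bounded uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{Cevik} M. K. K. Cevik and J. M. Schumacher, ``The regulator problem with robust stability,'' \emph{Automatica}, vol. 31, 1995.
\bibitem{Rantzer} A. Rantzer and A. Megretski, ``A convex parameterization of robustly stabilizing controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{Davison} E. J. Davison, ``Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{Khargonekar} P. P. Khargonekar and A. Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{Qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle, ``A formula for computation of the real stability radius,'' \emph{Automatica}, vol. 31, 1995.
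\bibitem{Bisoffi22} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol. 145, 2022.
\bibitem{TJ} N. Tomczak-Jaegermann, \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.
\bibitem{KPZ} P. P. Khargonekar, I. R. Petersen, and K. Zhou, ``Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{Sobczyk} A. Sobczyk, ``Projections in Minkowski and Banach spaces,'' \emph{Duke Math. J.}, vol. 8, 1941.
\end{thebibliography}

\end{document}
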